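# Zero-free Laplace transforms and two-sided concentration inequalities

Claude

*Autonomous unpublished manuscript*

## 1 Zubkov–Serov type inequalities

Since Bernstein, the usual way to bound the tail of a sum has been to estimate the Legendre–Fenchel transform of its log-Laplace transform. Bercu, Delyon and Rio [4, Chapter 2] develop this method for independent summands. It gives only upper bounds, and these are not tight even in the Gaussian limit. We prove that the same transform determines the whole distribution, from above and from below, up to a shift which is read off the complex zeros of the Laplace transform. No independence is assumed, and the shift is the best possible.

The present section contains this theorem and its proof. Section 2 derives versions of the Hoeffding and Bennett inequalities, and Section 3 treats quantiles. Section 4 covers sampling without replacement, random spanning trees, determinantal measures and ferromagnets.

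### 1.1 Two-sided inequalities

Throughout, $S$ is a bounded and non-constant real random variable, with essential infimum $\alpha$, essential supremum $\beta$ and variance $V$. Its Laplace transform $L(t)=\mathbb E[e^{tS}]$ is an entire function. For real $t$ and $x$, set

$$
\ell(t)=\log L(t),\qquad \ell^*(x)=\sup_{t\in\mathbb R}\big(tx-\ell(t)\big),\qquad r(x)=\operatorname{sgn}(x-\mathbb E[S])\sqrt{2\ell^*(x)}. \tag{1.1}
$$

The function $r$ takes values in $[-\infty,\infty]$. It is nondecreasing, strictly increasing where it is finite, and continuous on $]\alpha,\beta[$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\overline\Phi=1-\Phi$.

**Theorem 1.1.** *Suppose that, for some $b>0$,*

$$
L(t)\neq0\quad\text{for every complex } t \text{ with } |\operatorname{Im}t|<\pi/b. \tag{1.2}
$$

*Then, for every real $x$,*

$$
\mathbb P(S\geqslant x+b)\leqslant\overline\Phi\big(r(x)\big)\leqslant\mathbb P(S>x-b). \tag{1.3}
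$$

*Remark 1.2.* Condition (1.2) is preserved by translation, change of sign, exponential tilting and convolution. It holds for sums of independent variables, each confined to an interval of length $b$. Theorem 4.1 shows that it holds with the same $b$ for a large class of dependent sums. If $S$ is integer valued and its generating function has no zero in the sector $|\arg z|<\delta\leqslant\pi$, one can take $b=\pi/\delta$.

*Remark 1.3.* For a binomial law and an integer $k$, inequality (1.3) reads

$$
\mathbb P(S\geqslant k+1)\leqslant\overline\Phi(r(k))\leqslant\mathbb P(S\geqslant k).
$$

This is the inequality of Alfers and Dinges [1] and of Zubkov and Serov [18]. Related bounds were proved by Harremoës [8] for several classical exponential families, and by Belomestny et al. [2] for Dirichlet means. These proofs use explicit formulas for the distributions. For independent bounded summands, Talagrand [17] restored the Gaussian factor missing from Hoeffding's upper bounds, up to an error term, and Bentkus [3] obtained binomial upper bounds up to a constant factor.

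*Remark 1.4.* Zero-free regions are known to imply normal approximation. Michelen and Sahasrabudhe [12] proved, for integer valued variables, that (1.2) bounds the Kolmogorov distance to the Gaussian law by $Cb/\sqrt V$, with $C$ an absolute constant. Eremenko and Fryntov [7] extended this to general laws, including unbounded ones under a growth condition on $L$. Such estimates do not resolve probabilities smaller than $b/\sqrt V$, whereas (1.3) applies at every level of the tail. We recover the Kolmogorov bound in Theorem 3.1, with $C=\sqrt{2/\pi}$.

*Remark 1.5.* The shift $b$ cannot be replaced by $\kappa b$ with $0<\kappa<1$. Let $S/b$ have the Bernoulli law with parameter $1-q$, so that (1.2) holds, and take $x=(1-\kappa)b$. As $q\to0$, we have $\ell^*(x)\sim\kappa\log(1/q)$. Hence, for small $q$,

$$
\overline\Phi(r(x))=1-q^{\kappa+o(1)}<1-q=\mathbb P(S\geqslant x+\kappa b).
$$

The variable $-S$ deals with the other inequality. Boundedness cannot simply be dropped either: a Poisson law satisfies (1.2) for every $b>0$, and it has atoms.

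Here is the plan of the proof. For an integer valued variable, Cauchy's formula expresses a tail probability as an integral of $L$ across the strip $|\operatorname{Im}t|\leqslant\pi$. This formula is false for other variables. We show that, under (1.2) and with a suitable endpoint, it remains true as an inequality. We then take the integral along the path of steepest descent and compare it with its Gaussian counterpart by the maximum principle.

Three lemmas are needed. Under (1.2), $\ell$ denotes the analytic logarithm of $L$ on the strip which is real on the real axis. The reflection argument in the first lemma is borrowed from [12] and [7].

**Lemma 1.6.** *Assume (1.2). Then $\operatorname{Im}\ell'(t)>0$ whenever $0<\operatorname{Im}t<\pi/b$. Moreover, there is a positive measure $\rho$ on $]0,1[$, of mass $(\beta-\alpha)/b$, such that*

$$
\ell(t)=\alpha t+\int\log\big(1-p+pe^{bt}\big)\,\rho(dp),\qquad|\operatorname{Im}t|<\pi/b. \tag{1.4}
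$$

*In particular, for $0<v<\pi/b$, the map $s\mapsto\operatorname{Im}\ell(s+iv)$ is an increasing bijection from $\mathbb R$ onto $]\alpha v,\beta v[$.*

*Proof.* Put $\delta=\pi/b$, choose $K$ with $|S|\leqslant K$, and fix $v_0$ in $]0,\delta[$. For real $s$ and $|t-s|<\delta$,

$$
\operatorname{Re}\ell(t)\leqslant\ell(\operatorname{Re}t)\leqslant\ell(s)+K\delta .
$$

Thus $\ell(s)+K\delta-\operatorname{Re}\ell$ is a nonnegative harmonic function on this disc, equal to $K\delta$ at the center. By Harnack's inequality, there is $c>0$, independent of $s$, such that $|L(s+iv)|\geqslant cL(s)$ for $0\leqslant v\leqslant v_0$.

It follows that $L(t-2iv_0)/L(t)$ is analytic and bounded on the strip $0\leqslant\operatorname{Im}t\leqslant v_0$. Its modulus is at most $1$ on the lower edge and equal to $1$ on the upper edge. By the Phragmén–Lindelöf principle, it is at most $1$ throughout. This means that

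$$
|L(s+i(v_0+h))|\leqslant|L(s+i(v_0-h))|,\qquad0<h<v_0 .
$$

The derivative of $\log|L(s+iv)|$ in $v$ is $-\operatorname{Im}\ell'(s+iv)$. Letting $h\to0$ therefore gives $\operatorname{Im}\ell'(s+iv_0)\geqslant0$. Since $\ell'$ is not constant, the open mapping theorem makes this inequality strict.

Now let $g(z)=\ell'(b^{-1}\log z)-\alpha$. This function is analytic on $\mathbb C\setminus]-\infty,0]$ and positive on $]0,\infty[$, and it maps the upper half-plane into itself. Along the positive axis, $g(0+)=0$ and $g(+\infty)=\beta-\alpha$. By Nevanlinna's representation [15, Theorem 6.2], a function with these properties has the form

$$
g(z)=c_0+c_1z+\int_{]0,\infty[}\frac{z}{z+\lambda}\,\sigma(d\lambda),
$$

where $c_0,c_1\geqslant0$ and $\sigma$ is a positive measure. The two limits force $c_0=c_1=0$ and show that $\sigma$ has mass $\beta-\alpha$. Let $\rho$ be the image of $\sigma/b$ under $p=1/(1+\lambda)$. Integration in $t$ gives (1.4).

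Finally, the argument of $1-p+pe^{b(s+iv)}$ increases from $0$ to $bv$ as $s$ runs over $\mathbb R$. The last assertion follows by dominated convergence. $\square$

The second lemma is the main step. It gives a sign to an oscillating expectation over one tail of $S$. Write $a_+=\max(a,0)$. The proof uses the fact that (1.2) survives multiplication of the law by a positive affine function. For polynomials, this fact is a form of the sector theorem of Sendov and Sendov [16].

**Lemma 1.7.** *Assume (1.2). Let $s$ be real and $0<v<\pi/b$. If $\operatorname{Im}\ell(s+iv)\leqslant\pi$, then*

$$
\mathbb E\big[e^{sS}\sin(vS_+)\big]\geqslant0. \tag{1.5}
$$

*Proof.* Choose $K$ with $|S|\leqslant K$. Let $\mathscr K$ be the set of probability measures $\nu$ on $[-K,K]$, point masses included, whose Laplace transform $L_\nu$ satisfies (1.2). Write $\ell_\nu$ for the logarithm of $L_\nu$, and set

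$$
\theta(\nu)=\operatorname{Im}\ell_\nu(iv)=\int_0^v\operatorname{Re}\frac{L_\nu'(iu)}{L_\nu(iu)}\,du,\qquad A(\nu)=\int\sin(va_+)\,\nu(da).
$$

The law of $S$ tilted by $e^{sS}$ belongs to $\mathscr K$, and its value of $\theta$ is $\operatorname{Im}\ell(s+iv)$. So it is enough to prove that $A\geqslant0$ on $\{\theta\leqslant\pi\}$.

Weak convergence on $[-K,K]$ implies locally uniform convergence of the Laplace transforms. By Hurwitz's theorem, $\mathscr K$ is weakly compact, and both $\theta$ and $A$ are continuous on it. Consequently, the minimum

$$
m=\min\{A(\nu):\nu\in\mathscr K,\ \theta(\nu)\leqslant0\}
$$

is attained.

Let $\check\nu$ be the image of $\nu$ under $a\mapsto-a$. Then $\theta(\check\nu)=-\theta(\nu)$ and

$$
A(\nu)-A(\check\nu)=\int\sin(va)\,\nu(da)=|L_\nu(iv)|\sin\theta(\nu).
$$

If $0\leqslant\theta(\nu)\leqslant\pi$, this gives $A(\nu)\geqslant A(\check\nu)\geqslant m$. Hence

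$$
A(\nu)\geqslant m\quad\text{whenever }\theta(\nu)\leqslant\pi, \tag{1.6}
$$

and we only have to show that $m\geqslant0$.

Suppose that $m<0$, and let $\nu$ be a minimizer. It is not a point mass, because a point mass with $\theta\leqslant0$ has $A=0$. Put $c=K+1$. For $u>0$, define the probability measure

$$
\nu_u(da)=\frac1{w(u)}\,(a+c)\,e^{-u(a+c)}\,\nu(da),
$$

where $w(u)$ is the normalizing constant. Integrating in $u$, we find

$$
\nu=\int_0^\infty\nu_u\,w(u)\,du,\qquad\int_0^\infty w(u)\,du=1. \tag{1.7}
$$

The Laplace transform of $\nu_u$ is a positive multiple of

$$
L_\nu(t-u)\,\big(\ell_\nu'(t-u)+c\big).
$$

The second factor is positive for real $t$. By Lemma 1.6, its imaginary part has the sign of $\operatorname{Im}t$ elsewhere in the strip. Therefore $\nu_u\in\mathscr K$ and

$$
\theta(\nu_u)=\operatorname{Im}\ell_\nu(-u+iv)+\arg\big(\ell_\nu'(-u+iv)+c\big),
$$

with the argument in $]0,\pi[$. By the monotonicity in Lemma 1.6, the first term is at most $\theta(\nu)\leqslant0$. So $\theta(\nu_u)\leqslant\pi$, and (1.6) gives $A(\nu_u)\geqslant m$ for every $u>0$.

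By (1.7), the continuous function $u\mapsto A(\nu_u)$ has average $m$. It is therefore identically equal to $m$, that is,

$$
\int\big(\sin(va_+)-m\big)(a+c)\,e^{-ua}\,\nu(da)=0\qquad\text{for all }u>0.
$$

By uniqueness of Laplace transforms, $\sin(va_+)=m<0$ for $\nu$-almost every $a$. Thus $\nu$ is carried by $[\pi/v,\infty[$. The last assertion of Lemma 1.6 then gives $\theta(\nu)>\pi$, a contradiction. $\square$

The third lemma describes the path of steepest descent. The function $r+W$ in its proof is the change of variable of Lugannani and Rice [11]. Arguments of points in the closed upper half-plane are taken in $[0,\pi]$.

**Lemma 1.8.** *Assume (1.2) with $b<1$, and suppose that $\alpha<0<\beta$. Write $r=r(0)$, and let $t_0$ be the real zero of $\ell'$. There is a smooth path $\gamma(v)=\tau(v)+iv$, $0\leqslant v\leqslant\pi$, with $\tau$ real and $\tau(0)=t_0$, such that*

$$
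\ell(\gamma(v))=-\frac{r^2+\eta(v)^2}{2}, \tag{1.8}
$$

*where $\eta$ is continuous and increasing and $\eta(0)=0$. Moreover, for $0<v<\pi$,*

$$
\arg\big(1-e^{-\gamma(v)}\big)\leqslant\arg\big(r+i\eta(v)\big). \tag{1.9}
$$

*Proof.* The function

$$
(s,v)\mapsto\frac{\operatorname{Im}\ell(s+iv)}v=\int_0^1\operatorname{Re}\ell'(s+iuv)\,du
$$

is smooth on a neighborhood of $\mathbb R\times[0,\pi]$ and equals $\ell'(s)$ at $v=0$. By Lemma 1.6, for each fixed $v$ it has a positive derivative in $s$ and range $]\alpha,\beta[$. It therefore has a unique zero $\tau(v)$, which is smooth in $v$ by the implicit function theorem.

The function $\ell\circ\gamma$ is real, and so is its derivative $\ell'(\gamma)\gamma'$. Since $\operatorname{Im}\gamma'=1$, we get

$$
\frac d{dv}\,\ell(\gamma(v))=-\frac{|\ell'(\gamma(v))|^2}{\operatorname{Im}\ell'(\gamma(v))}<0\qquad\text{for }v>0 .
$$

As $\ell(t_0)=-\ell^*(0)=-r^2/2$, this proves (1.8).

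Let $\Omega=\{0<\operatorname{Im}t<\pi\}$. In $\Omega$, the function $\ell$ is real only on $\gamma$, where it is smaller than $\ell(t_0)$. Hence $\ell(t_0)-\ell$ avoids $]-\infty,0]$ in $\Omega$. With the principal square root,

$$
W=i\sqrt{2(\ell(t_0)-\ell)}
$$

is analytic in $\Omega$, has positive imaginary part, and satisfies $W(\gamma(v))=i\eta(v)$.

From $\operatorname{Re}W\cdot\operatorname{Im}W=\operatorname{Im}\ell$, we see that $\operatorname{Re}W(s+iv)$ has the sign of $s-\tau(v)$. So $W$ extends continuously to the real axis, by the strictly increasing function

$$
W(s)=\operatorname{sgn}(s-t_0)\sqrt{2(\ell(s)-\ell(t_0))}.
$$

Since $t_0$ and $r$ have the same sign, $W(0)=-r$. Consequently $r+W<0$ on the negative axis.

The two functions $\arg(r+W(t))$ and $\arg(1-e^{-t})$ are harmonic in $\Omega$, with values in $]0,\pi[$. The first one tends to $\pi$ on the negative axis. The second one tends to $0$ on the positive axis and on the line $\operatorname{Im}t=\pi$. Thus

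$$
\arg(r+W(t))-\arg(1-e^{-t})
$$

is bounded, and its lower limit is nonnegative at every boundary point, except possibly at $0$ and at the two ends of $\Omega$. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, so this difference is nonnegative in $\Omega$. Taking $t=\gamma(v)$ gives (1.9). $\square$

*Proof of Theorem 1.1.* We first work under the assumptions of Lemma 1.8, with $t_0\neq0$, and prove that

$$
\mathbb P(S\geqslant1)\leqslant\overline\Phi(r). \tag{1.10}
$$

Put $s_*=\tau(\pi)$ and, for real $a$,

$$
H(a)=\mathrm I_{\{t_0<0\}}+\frac1\pi\operatorname{Im}\int_\gamma\frac{e^{ta}}{e^t-1}\,dt .
$$

In the closed strip $0\leqslant\operatorname{Im}t\leqslant\pi$, the integrand has a single pole, at $0$, with residue $1$. It is real on the real axis.

If $a\geqslant1$, the integrand decays exponentially as $\operatorname{Re}t\to-\infty$. We deform $\gamma$ into the real half-line from $t_0$ to $-\infty$, followed by the upper edge from $-\infty+i\pi$ to $s_*+i\pi$. When $t_0>0$, the path passes above the pole, which contributes $i\pi$.

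If $a<1$, the integrand decays exponentially as $\operatorname{Re}t\to+\infty$, and we deform $\gamma$ to the right instead. When $t_0<0$, the pole contributes $-i\pi$. In this way we obtain

$$
H(a)=\begin{cases}
1+\dfrac{\sin(\pi(a-1))}{\pi}\displaystyle\int_{-\infty}^{s_*}\frac{e^{sa}}{1+e^s}\,ds&\text{if }a\geqslant1,\\[3mm]
\dfrac{\sin(\pi(1-a))}{\pi}\displaystyle\int_{s_*}^{\infty}\frac{e^{sa}}{1+e^s}\,ds&\text{if }a<1.
\end{cases}
$$

Since $S$ is bounded and $|\sin(\pi(1-a))|\leqslant\pi|1-a|$, Fubini's theorem applies and gives

$$
\begin{aligned}
\pi\big(\mathbb E[H(S)]-\mathbb P(S\geqslant1)\big)={}&\int_{-\infty}^{s_*}\frac{\mathbb E\big[e^{sS}\sin(\pi(S-1)_+)\big]}{1+e^s}\,ds\\
&+\int_{s_*}^{\infty}\frac{\mathbb E\big[e^{sS}\sin(\pi(1-S)_+)\big]}{1+e^s}\,ds .
\end{aligned} \tag{1.11}
$$

Recall that $\operatorname{Im}\ell(s+i\pi)$ has the sign of $s-s_*$. For $s\leqslant s_*$, the log-Laplace transform of $S-1$ at $s+i\pi$ has imaginary part

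$$
\operatorname{Im}\ell(s+i\pi)-\pi\leqslant\pi .
$$

For $s\geqslant s_*$, the log-Laplace transform of $1-S$ at $-s+i\pi$ has imaginary part

$$
\pi-\operatorname{Im}\ell(s+i\pi)\leqslant\pi .
$$

Lemma 1.7 with $v=\pi$, applied to $S-1$ at $s$ and to $1-S$ at $-s$, shows that both integrands in (1.11) are nonnegative. Hence

$$
\mathbb P(S\geqslant1)\leqslant\mathbb E[H(S)]=\mathrm I_{\{t_0<0\}}+\frac1\pi\operatorname{Im}\int_\gamma\frac{L(t)}{e^t-1}\,dt. \tag{1.12}
$$

Let $\omega(v)=\arg(1-e^{-\gamma(v)})$. As $t_0\neq0$, this function is smooth on $[0,\pi]$, and

$$
\omega'=\operatorname{Im}\frac{\gamma'}{e^\gamma-1},\qquad\omega(0)=\pi\,\mathrm I_{\{t_0<0\}},\qquad\omega(\pi)=0 .
$$

By (1.8), $L\circ\gamma=\exp(-(r^2+\eta^2)/2)$ is real and decreasing. We integrate by parts in (1.12), use (1.9), and then take $y=\eta(v)$ as the variable of integration:

$$
\begin{aligned}
\mathbb P(S\geqslant1)&\leqslant\mathrm I_{\{r<0\}}\big(1-e^{-r^2/2}\big)-\frac1\pi\int_0^\pi\omega(v)\,(L\circ\gamma)'(v)\,dv\\
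&\leqslant\mathrm I_{\{r<0\}}\big(1-e^{-r^2/2}\big)+\frac1\pi\int_0^\infty\arg(r+iy)\,y\,e^{-(r^2+y^2)/2}\,dy .
\end{aligned}
$$

The last expression is the classical polar form of $\overline\Phi(r)$. Indeed, let $(Z,Z')$ be a standard Gaussian vector with norm $R$, so that $\mathbb P(R>u)=e^{-u^2/2}$. Given $R<|r|$, the event $\{Z>r\}$ has probability $\mathrm I_{\{r<0\}}$. Given $R=\sqrt{r^2+y^2}$, it has probability $\arg(r+iy)/\pi$. This proves (1.10).

We return to general $b$ and $x$. Suppose that $\alpha<x<\beta$. For small $\varepsilon>0$, the variable $(S-x+\varepsilon)/(b+\varepsilon)$ has nonzero mean and satisfies the assumptions of Lemma 1.8. Then (1.10) gives

$$
\mathbb P(S\geqslant x+b)\leqslant\overline\Phi(r(x-\varepsilon)).
$$

Letting $\varepsilon\to0$ yields the first inequality in (1.3).

For $x\geqslant\beta$, that inequality is trivial. For $x\leqslant\alpha$, we have $e^{-\ell^*(x)}=\mathbb P(S\leqslant x)$, so that

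$$
\overline\Phi(r(x))\geqslant1-e^{-\ell^*(x)}=\mathbb P(S>x)\geqslant\mathbb P(S\geqslant x+b).
$$

The second inequality in (1.3) is the first one applied to $-S$ and $-x$. $\square$

## 2 Hoeffding's and Bennett's inequalities

When $\ell$ is not known exactly, bounds on it can be used in Theorem 1.1. Formula (1.4) supplies such bounds, since it writes $\ell$ as an integral of Bernoulli log-Laplace transforms. Let $h(u)=(1+u)\log(1+u)-u$ for $u>-1$, with $h(-1)=1$ and $h(u)=+\infty$ for $u<-1$.

**Theorem 2.1.** *Assume (1.2), and set*

$$
N=\frac{\beta-\alpha}b,\qquad\mu=\frac{\mathbb E[S]-\alpha}{\beta-\alpha},\qquad D=Nb^2 .
$$

*For every $y$ in $]\mu,1[$,*

$$
\mathbb P\big(S\geqslant\alpha+b(Ny+1)\big)\leqslant\overline\Phi\Bigg(\sqrt{2N\Big(y\log\frac y\mu+(1-y)\log\frac{1-y}{1-\mu}\Big)}\Bigg). \tag{2.1}
$$

*For every $x\geqslant0$,*

$$
\mathbb P(S-\mathbb E[S]\geqslant x+b)\leqslant\overline\Phi\Big(x\sqrt{\frac6{D+2V}}\Big), \tag{2.2}
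$$

$$
\mathbb P(S-\mathbb E[S]\geqslant x+b)\leqslant\overline\Phi\Big(\frac1b\sqrt{2Vh(bx/V)}\Big), \tag{2.3}
$$

$$
\mathbb P(S-\mathbb E[S]>x-b)\geqslant\overline\Phi\Big(\frac1b\sqrt{2Vh(-bx/V)}\Big). \tag{2.4}
$$

*Remark 2.2.* The first three bounds are the counterparts of Theorems 2.27, 2.47 and 2.28 of [4], and (2.4) is a reverse Bennett inequality. Here $V$ is the true variance of $S$, whatever the dependence. At the price of the shift $b$, a bound $e^{-I}$ becomes $\overline\Phi(\sqrt{2I})$, which is at most $e^{-I}\min(1/2,1/\sqrt{4\pi I})$.

*Proof.* By scaling, we may take $b=1$. Let $\ell_p(t)=\log(1-p+pe^t)-pt$. From (1.4),

$$
\ell(t)-t\mathbb E[S]=\int\ell_p(t)\,\rho(dp),\qquad N\mu=\int p\,\rho(dp),\qquad V=\int p(1-p)\,\rho(dp).
$$

The measure $\rho$ has mass $N$. By Jensen's inequality in (1.4),

$$
\ell(t)\leqslant\alpha t+N\log(1-\mu+\mu e^t).
$$

Next, Lemmas 2.36 and 2.37 of [4], applied to a centered Bernoulli variable divided by $\max(p,1-p)$, give $\ell_p(t)\leqslant t^2(1+2p(1-p))/12$ for $t\geqslant0$. Hence

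$$
\ell(t)-t\mathbb E[S]\leqslant\frac{t^2(D+2V)}{12}.
$$

Lastly, $|\ell_p'''|\leqslant\ell_p''$ on $\mathbb R$, so that $|\ell'''|\leqslant\ell''$ and $Ve^{-t}\leqslant\ell''(t)\leqslant Ve^t$ for $t\geqslant0$. Two integrations give

$$
V(e^{-t}-1+t)\leqslant\ell(t)-t\mathbb E[S]\leqslant V(e^t-1-t),\qquad t\geqslant0. \tag{2.5}
$$

To the right of the mean, the supremum defining $\ell^*$ may be restricted to $t\geqslant0$. Taking Legendre–Fenchel transforms in these four bounds and applying (1.3) yields (2.1)–(2.4). $\square$

## 3 Quantile inequalities

Set $\Psi(0)=\mathbb E[S]$ and

$$
\Psi(z)=\inf_{t>0}\frac{\ell(t)+z^2/2}t\quad(z>0),\qquad\Psi(z)=\sup_{t<0}\frac{\ell(t)+z^2/2}t\quad(z<0).
$$

Lemma 2.7 of [4] states that $\mathbb P(S>\Psi(z))\leqslant e^{-z^2/2}$ for $z>0$. Under (1.2), $\Psi(z)$ is in fact within $b$ of the quantile

$$
Q(z)=\inf\{x:\mathbb P(S\leqslant x)\geqslant\Phi(z)\}.
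$$

**Theorem 3.1.** *Assume (1.2). For every real $z$,*

$$
|Q(z)-\Psi(z)|\leqslant b \tag{3.1}
$$

*and*

$$
\big|Q(z)-\mathbb E[S]-z\sqrt V\big|\leqslant b\Big(1+\frac{z^2}4\Big). \tag{3.2}
$$

*Every median of $S$ is within $b$ of $\mathbb E[S]$. Furthermore,*

$$
\sup_{y\in\mathbb R}\big|\mathbb P\big(S\leqslant\mathbb E[S]+y\sqrt V\big)-\Phi(y)\big|\leqslant\sqrt{\frac2\pi}\,\frac b{\sqrt V}. \tag{3.3}
$$

*Remark 3.2.* If $Z$ is standard Gaussian, $Q(Z)$ has the law of $S$, so (3.1) and (3.2) are almost sure coupling bounds. Tusnády's lemma, proved in [6], gives (3.2) for the symmetric binomial law with $1+z^2/8$ on the right.

In general, the coefficient $1/4$ cannot be lowered. For a binomial $\mathscr B(n,p)$ law and $z=-2\sqrt V$, the bound $Q\geqslant0$ shows that the left-hand side of (3.2) is at least $\frac{1-2p}{1-p}\cdot\frac{z^2}4$. It suffices to let $p\to0$ and $np\to\infty$.

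*Proof.* The definitions give

$$
r(x)>z\iff x>\Psi(z)\quad(z\geqslant0),\qquad r(x)<z\iff x<\Psi(z)\quad(z\leqslant0). \tag{3.4}
$$

Let $z$ be any real number. If $x>\Psi(z)$, then $r(x)\geqslant z$. By (1.3), $\mathbb P(S<x+b)\geqslant\Phi(z)$, so $Q(z)\leqslant x+b$. If $x<\Psi(z)$, then $r(x)<z$, by (3.4) and the strict monotonicity of $r$. By (1.3), $\mathbb P(S\leqslant x-b)<\Phi(z)$, so $Q(z)\geqslant x-b$. This proves (3.1). The assertion on medians is the case $z=0$, applied to $S$ and to $-S$.

For (3.2), we show that

$$
\big|\Psi(z)-\mathbb E[S]-z\sqrt V\big|\leqslant bz^2/4. \tag{3.5}
$$

We may assume that $b=1$, $\mathbb E[S]=0$ and $z>0$. We use (2.5) together with the elementary inequalities

$$
e^t-1-t\leqslant\frac{t^2}{2(1-t/3)}\quad(0<t<3),\qquad e^{-t}-1+t\geqslant\frac{t^2}{2+t}\quad(t>0).
$$

The first one gives

$$
\Psi(z)\leqslant\inf_{0<t<3}\Big(\frac{Vt}{2(1-t/3)}+\frac{z^2}{2t}\Big)=z\sqrt V+\frac{z^2}6 .
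$$

The second one gives, for every $t>0$,

$$
\frac{\ell(t)+z^2/2}t\geqslant\frac{Vt}{2+t}+\frac{z^2(2+t)}{4t}-\frac{z^2}4\geqslant z\sqrt V-\frac{z^2}4 .
$$

Hence (3.5) holds, and (3.2) follows from (3.1).

To prove (3.3), put $\varepsilon=b/\sqrt V$ and $r_y=r(\mathbb E[S]+y\sqrt V)$. We claim that

$$
|\Phi(r_y)-\Phi(y)|\leqslant\varepsilon\phi(0). \tag{3.6}
$$

By symmetry, we may assume $y\geqslant0$. Note that $u^2\phi(u)\leqslant\phi(0)$ for all $u$. There are three cases.

1) If $r_y\leqslant y$, then (3.4) and (3.5) with $z=r_y$ give $y\leqslant r_y+\varepsilon r_y^2/4$. Hence $\Phi(y)-\Phi(r_y)\leqslant\varepsilon r_y^2\phi(r_y)/4$.

2) If $r_y>y$ and $\varepsilon y\leqslant1$, take $z=y+\varepsilon y^2\leqslant2y$. Then $z-\varepsilon z^2/4\geqslant y$, so (3.4) and (3.5) give $r_y\leqslant z$. Hence $\Phi(r_y)-\Phi(y)\leqslant\varepsilon y^2\phi(y)$.

3) If $r_y>y$ and $\varepsilon y>1$, then $\Phi(r_y)-\Phi(y)\leqslant\overline\Phi(y)\leqslant\phi(y)/y\leqslant\varepsilon\phi(0)$.

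This proves (3.6). Finally, (1.3) gives

$$
\Phi(r_{y-\varepsilon})\leqslant\mathbb P\big(S\leqslant\mathbb E[S]+y\sqrt V\big)\leqslant\Phi(r_{y+\varepsilon}).
$$

By (3.6), both sides are within $2\varepsilon\phi(0)$ of $\Phi(y)$, which is (3.3). $\square$

## 4 Weighted sums of dependent random variables

We now verify (1.2) for dependent sums, first under negative dependence and then in two models from statistical mechanics. Constant sums are excluded throughout.

### 4.1 Strongly Rayleigh sums

A polynomial is called stable if it does not vanish when all its variables have positive imaginary part. Following Borcea, Brändén and Liggett [5], a random vector $\xi$ in $\{0,1\}^n$ is strongly Rayleigh if

$$
g(z_1,\dots,z_n)=\mathbb E\big[z_1^{\xi_1}\cdots z_n^{\xi_n}\big]
$$

is stable.

**Theorem 4.1.** *Let $\xi$ be strongly Rayleigh. Let $X_1,\dots,X_n$ take values in $[a,a+b]$ and be independent of each other and of $\xi$. Suppose that $\xi_1+\dots+\xi_n$ is constant, or that $0\in[a,a+b]$. Then*

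$$
S=\xi_1X_1+\dots+\xi_nX_n
$$

*satisfies (1.2). Hence it satisfies all the conclusions of Theorems 1.1, 2.1 and 3.1, with this value of $b$.*

*Remark 4.2.* Deterministic $X_k$ give weighted sums of the $\xi_k$, while $\xi=(1,\dots,1)$ gives independent sums. By [5], the class includes:

- independent Bernoulli variables conditioned on their sum;
- weighted random spanning trees;
- determinantal measures with a Hermitian kernel;
- the symmetric exclusion process started from a deterministic configuration.

Pemantle and Peres [14] proved concentration for all Lipschitz functions of such vectors. Their estimates are upper bounds in terms of the expected number of points, which can be much larger than the variance of $S$.

*Proof.* Let $L_k$ be the Laplace transform of $X_k$. Conditioning on $\xi$ gives $L=g(L_1,\dots,L_n)$. Fix $t=s+iv$ with $|v|<\pi/b$, and put $\lambda=ie^{-iv(a+b/2)}$. For $u$ in $[a,a+b]$,

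$$
\operatorname{Im}(\lambda e^{tu})=e^{su}\cos\big(v(u-a-b/2)\big)>0. \tag{4.1}
$$

Hence $\operatorname{Im}(\lambda L_k(t))>0$ for every $k$. Let $d$ be the degree of $g$. If the sum of the $\xi_k$ is constant, then $g$ is homogeneous and

$$
\lambda^dL(t)=g(\lambda L_1(t),\dots,\lambda L_n(t))\neq0 .
$$

In the other case, we use [5, Theorem 4.5]: if $g$ is stable and has nonnegative coefficients, then its homogenization

$$
G(z_0,\dots,z_n)=z_0^d\,g(z_1/z_0,\dots,z_n/z_0)
$$

is stable. Taking $u=0$ in (4.1) gives $\operatorname{Im}\lambda>0$. Therefore

$$
\lambda^dL(t)=G(\lambda,\lambda L_1(t),\dots,\lambda L_n(t))\neq0 . \qquad\square
$$

*Example 4.3.* Let $S$ be the sum of $d$ values drawn without replacement from $c_1,\dots,c_n$, with $1\leqslant d<n$. This is the null distribution of a two-sample permutation statistic. Here $g$ is proportional to the elementary symmetric polynomial $e_d$, and (1.3) holds with

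$$
b=\max_kc_k-\min_kc_k,\qquad L(t)=\binom nd^{-1}e_d\big(e^{tc_1},\dots,e^{tc_n}\big).
$$

This example cannot be reduced to the independent case. If the $c_k$ are linearly independent over $\mathbb Q$, a decomposition of $S$ into two independent non-constant terms would factor $e_d$, which is irreducible.

*Example 4.4.* Give each edge $e$ of a finite connected graph a cost $c_e$, and let $S$ be the cost of a uniform spanning tree. By Kirchhoff's formula, $L(t)$ is a ratio of two determinants, so $\Psi$ is obtained by an optimization in one real variable. By (3.1), this locates every quantile of $S$ to within $\max_ec_e-\min_ec_e$, whatever the size of the graph.

### 4.2 Ferromagnets and matchings

*Example 4.5.* Let $\sigma\in\{-1,1\}^n$ have law proportional to $\exp(\sum_{j<k}J_{jk}\sigma_j\sigma_k)$, with $J_{jk}\geqslant0$. Let $S=\sum_kc_k\sigma_k$, with $c_k\geqslant0$. By the Lee–Yang theorem [10], the zeros of $L$ are purely imaginary, say $\pm i\delta_j$ with $0<\delta_1\leqslant\delta_2\leqslant\cdots$. So (1.3) holds with $b=\pi/\delta_1$.

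As in Newman [13], Hadamard's factorization gives $L(t)=\prod_j(1+t^2/\delta_j^2)$, and hence $3V^2-\mathbb E[S^4]=12\sum_j\delta_j^{-4}$. We may therefore also take

$$
b=\pi\Big(\frac{3V^2-\mathbb E[S^4]}{12}\Big)^{1/4}.
$$

By (3.2), the fourth cumulant controls the distance from every quantile of $S$ to the corresponding Gaussian quantile, on every finite graph and at every temperature.

*Example 4.6.* Choose a matching of a finite graph with probability proportional to the product of given nonnegative edge weights. Let $\xi_k$ be the indicator that vertex $k$ is covered. Heilmann and Lieb [9] proved that $\mathbb E[\prod_kz_k^{\xi_k}]\neq0$ when all the $z_k$ have positive real part. Taking $z_k=e^{tc_k}$ shows that $S=\sum_kc_k\xi_k$ satisfies (1.2), and hence (1.3), with $b=2\max_k|c_k|$.

## References

1. Alfers, D. and Dinges, H.: A normal approximation for Beta and Gamma tail probabilities. Z. Wahrsch. Verw. Gebiete **65**, 399–420 (1984)
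2. Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D. and Valko, M.: Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056 (2023)
3. Bentkus, V.: On Hoeffding's inequalities. Ann. Probab. **32**, 1650–1673 (2004)
4. Bercu, B., Delyon, B. and Rio, E.: Concentration Inequalities for Sums and Martingales. SpringerBriefs in Mathematics, Springer (2015)
5. Borcea, J., Brändén, P. and Liggett, T. M.: Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. **22**, 521–567 (2009)
6. Bretagnolle, J. and Massart, P.: Hungarian constructions from the nonasymptotic viewpoint. Ann. Probab. **17**, 239–256 (1989)
7. Eremenko, A. and Fryntov, A.: Stability in the Marcinkiewicz theorem. J. Math. Phys. Anal. Geom. **17**, 463–467 (2021)
8. Harremoës, P.: Bounds on tail probabilities in exponential families. arXiv:1601.05179 (2016)
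9. Heilmann, O. J. and Lieb, E. H.: Theory of monomer-dimer systems. Comm. Math. Phys. **25**, 190–232 (1972)
10. Lee, T. D. and Yang, C. N.: Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. Phys. Rev. **87**, 410–419 (1952)
11. Lugannani, R. and Rice, S.: Saddle point approximation for the distribution of the sum of independent random variables. Adv. in Appl. Probab. **12**, 475–490 (1980)
12. Michelen, M. and Sahasrabudhe, J.: Central limit theorems and the geometry of polynomials. arXiv:1908.09020 (2019)
13. Newman, C. M.: Inequalities for Ising models and field theories which obey the Lee–Yang theorem. Comm. Math. Phys. **41**, 1–9 (1975)
14. Pemantle, R. and Peres, Y.: Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. Combin. Probab. Comput. **23**, 140–160 (2014)
15. Schilling, R. L., Song, R. and Vondraček, Z.: Bernstein Functions: Theory and Applications. Second edition, De Gruyter, Berlin (2012)
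16. Sendov, B. and Sendov, H.: On the zeros and critical points of polynomials with nonnegative coefficients: a nonconvex analogue of the Gauss–Lucas theorem. Constr. Approx. **46**, 305–317 (2017)
17. Talagrand, M.: The missing factor in Hoeffding's inequalities. Ann. Inst. H. Poincaré Probab. Statist. **31**, 689–702 (1995)
18. Zubkov, A. M. and Serov, A. A.: A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl. **57**, 539–544 (2013)
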